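# How Well Can In-Context Curiosity Explore?

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context learner can score an agent's trajectory without weight updates, which makes it a convenient source of curiosity rewards. Elmoznino et al. (2026) showed that in Bayesian experimental design (BED) one such reward, $r^{\rm sum}$, converges to the information gain of a fixed step as the horizon grows. A policy, however, is trained on the total reward of a finite episode. We determine how much information such a policy can be guaranteed to collect in $T$ steps, up to the information available from a single action. We first prove a lower bound for every reward in their class that grows at most polynomially in the log-likelihoods. In some finite BED environment, a policy arbitrarily close to maximizing the reward falls short of the best adaptive policy by a factor $(\frac12-o(1))\log^2T$, and of the best fixed design by $(1-o(1))\log T$. We then prove that $r^{\rm sum}$ matches both bounds, including the leading constants, in all BED environments. In contrast, the description-length reward can lose the largest possible factor, $T$, as can any mixture with $r^{\rm sum}$ that gives it positive weight.

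## 1 Introduction

How much will an agent learn if it is paid only for what its own trajectory shows it has learned? The classical objective for exploration is Bayesian information gain, or BIG (Lindley, 1956). It refers to latent parameters, which a sequence model does not expose. Elmoznino et al. (2026) therefore introduced a class $\mathcal F$ of rewards computed from the model's likelihoods on masked versions of the trajectory. They proved that no member of $\mathcal F$ is unbiased for BIG in general Markov environments. In BED, they proved that their reward $r^{\rm sum}$ is asymptotically unbiased, and they trained effective policies with it.

That positive result fixes the environment and the step, and lets the horizon grow. It does not bound the information lost by maximizing the reward. Nor does bias alone imply a loss, since a biased reward may still rank policies correctly.

The difficulty is that an informative observation looks like noise until other observations corroborate it. Corroboration takes time, and the policy decides what gets corroborated. We quantify the resulting loss through the following contributions:

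1. We construct BED environments in which every reward in $\mathcal F$, under a mild growth condition, loses a factor $(\frac12-o(1))\log^2T$ against adaptive policies and $(1-o(1))\log T$ against fixed designs.
2. We prove matching guarantees for $r^{\rm sum}$, for arbitrary priors and closed-loop policies.
3. We show that the description-length reward has a noisy-TV failure of its own, which mixing with $r^{\rm sum}$ does not repair.
4. We show that $r^{\rm sum}$ loses only a constant factor in Gaussian process environments.

## 2 Problem Setting and Notation

**Environment.** A BED environment has a latent parameter $\theta\sim p(\theta)$, finitely many actions, and an outcome density $p(s\mid a,\theta)$. At step $t=1,\dots,T$, the policy selects $a_t$ and observes a fresh draw $s_t\sim p(\cdot\mid a_t,\theta)$. The history $h_t$ contains everything before $s_t$, including $a_t$. Policies may use the history and a private random seed. Logarithms are natural, and $H_n=\sum_{d=1}^n1/d$.

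**Exploration objective.** The total BIG of a policy is
$$G(\pi):=\sum_{t=1}^T I(s_t;\theta\mid h_t),$$
where each term is averaged over histories. Let $\mathrm{OPT}$ be its supremum over policies, and $\mathrm{OPT}^{\rm fix}$ its maximum over fixed action sequences.

Let $L$ be the supremum of the information that $T$ repetitions of *one* action provide about $\theta$, starting from any finite history. We assume $L<\infty$. Each step gains at most $L$, so $\mathrm{OPT}\le TL$. With $k$ outcomes per action, the outcome counts are sufficient, so $L\le(k-1)\log(T+1)$ however many actions or parameters there are.

**In-context predictions.** Following Elmoznino et al., the learner $\rho$ is exactly Bayesian and treats actions as inputs. Masking an observation deletes its likelihood factor. Thus, for $A\subseteq\{1,\dots,T\}$,
$$\rho(s_A)=\int\prod_{t\in A}p(s_t\mid a_t,\theta)\,p(d\theta),$$
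and conditional predictions are ratios of these numbers. We call $(\rho(s_A))_A$ the *likelihood table* of the trajectory. Every reward in $\mathcal F$ is a function of this table, and we use no other property of $\mathcal F$.

## 3 Prior Work on Rewarding Information

**Predictive rewards.** Elmoznino et al. study three main rewards:
$$r^{\rm sur}_t=-\log\rho(s_t\mid s_{<t}),$$
$$r^{\rm dl}_t=\log\int p(s_t\mid a_t,\theta)\,p(d\theta\mid h_t,s_t)-\log\rho(s_t\mid s_{<t}),$$
$$r^{\rm sum}_t=\log\rho(s_{>t}\mid s_{\le t})-\log\rho(s_{>t}\mid s_{<t}).$$
The first is surprisal. The second, description-length reduction, follows Schmidhuber (1991). It lies outside $\mathcal F$, but can be computed in BED by copying an observation. The third extends the NDIGO reward of Azar et al. (2019). Elmoznino et al. show that in BED, BIG lies between the means of $r^{\rm sum}$ and $r^{\rm dl}$, and they suggest combining the two.

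**Dependence among observations.** For a fixed design, the expected total of $r^{\rm sum}$ is the dual total correlation of Han (1978). Abdallah and Plumbley (2010) derived it as a sum of predictive informations and showed that parity processes maximize it. Reing et al. (2018) connect related measures to error-correcting codes. For mixtures of product distributions, it is known to be at most the information about the mixing variable (Austin, 2020). Our question is how large a policy can make it relative to the best attainable information.

**Repeated observations.** Johnson et al. (2024) and Ahdritz et al. (2024) separate epistemic from aleatoric uncertainty using several labels per input. There the analyst chooses the repetitions. Here the policy being scored chooses them, and they consume its budget.

**Policies induced by rewards.** Viteri et al. (2026) exhibit maximizers of several specific intrinsic rewards that are dominated as statistical experiments. We compare policies by BIG and obtain matching quantitative bounds over a class of rewards.

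## 4 The Price of In-Context Rewards

Section 4.1 defines the loss incurred by a reward. Section 4.2 bounds it from below across $\mathcal F$, and Section 4.3 matches the bound with $r^{\rm sum}$. Section 4.4 treats the other rewards and Gaussian environments.

### 4.1 Measuring a Reward by Its Policies

Write $J(\pi)=\mathbb E\sum_tr_t$. A policy is *$\eta$-optimal* if $J(\pi)\ge\sup J-\eta$.

**Definition 1 (Price).** The *loss factor* of a policy is
$$\ell(\pi):=\frac{\mathrm{OPT}}{G(\pi)+L+1}.$$
The *price* of a reward is
$$\mathrm{Price}_T(r):=\inf_{\eta>0}\ \sup\{\ell(\pi):\ \pi\text{ is }\eta\text{-optimal for }r\text{ in some BED environment}\}.$$
Replacing $\mathrm{OPT}$ by $\mathrm{OPT}^{\rm fix}$ defines $\ell^{\rm fix}$ and $\mathrm{Price}^{\rm fix}_T$.

The allowance $L$ forgives information that an episode is too short to corroborate. For example, evaluate a hidden uniform polynomial of degree below $T$ over a large finite field at $T$ random points. Unless a point repeats, the values are distributed exactly like noise. Including the allowance makes our lower bounds stronger.

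We call a reward *tame* if, for some constant $C$ that may depend on $T$,
$$\Big|\sum_tr_t\Big|\le C\Big(1+\max_A|\log\rho(s_A)|\Big)^C.$$
This covers all bounded rewards and all linear combinations of log-likelihoods, including $r^{\rm sur}$, $r^{\rm sum}$ and NDIGO.

### 4.2 Limits on Rewards in $\mathcal F$

**Theorem 1 (Lower bound).** *Every tame $r\in\mathcal F$ satisfies*
$$\mathrm{Price}_T(r)\ge\tfrac12\log^2T-O(\log T\log\log T),\qquad \mathrm{Price}^{\rm fix}_T(r)\ge\log T-O(\log\log T),$$
*with absolute implied constants. Moreover, for each $\eta>0$ there are a finite environment and action costs in $[0,\eta]$ such that every exact maximizer of return minus cost has loss factors at least this large.*

The proof (Appendix A.1) gives every policy an imitator that learns little but has almost the same distribution of likelihood tables. Tameness is used only to turn closeness in distribution into closeness of expected returns.

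The environment is built from *arms*, whose outputs have layers. Layer $d$ is secret-shared in the manner of Shamir (1979), so it looks like noise for its first $d$ uses, and its width is proportional to $1/d$. The environment also contains decoy arms whose deeper layers really are noise. A chain of passwords makes richer arms available later in the episode.

**Summary.** The two logarithms have different causes:

- *Depth of corroboration.* A fresh arm yields $\sum_d1/d\approx\log T$ units of information, while each repetition corroborates only one unit.
- *The deadline.* Repetitions delay progress along the password chain. A policy can corroborate only a short stretch of the chain at its end, where the arms are richest.

### 4.3 Optimality of $r^{\rm sum}$

**Theorem 2 (Matching upper bound).** *In every BED environment, every policy that is $1$-optimal for $r^{\rm sum}$ satisfies*
$$\ell(\pi)\le\tfrac12\log^2T+O(\log^{3/2}T),\qquad \ell^{\rm fix}(\pi)\le\log T+O(\log^{1/2}T),$$
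*with absolute implied constants.*

Write $J^{\rm sum}$ for the expected return of $r^{\rm sum}$, and $V=\sup_\pi J^{\rm sum}(\pi)$. Appendix A.2 shows that $0\le J^{\rm sum}\le G$, even when later actions depend on the masked observation. It therefore suffices to find one policy with a large return. The next lemma converts any sufficiently short stretch of any policy into reward.

**Lemma 3 (Replication).** *Let $b\ge0$, $n\ge1$ and $\kappa\ge3$ be integers with $b+n(H_n+2\kappa+2)\le T$. For every deterministic policy, with information measured along its run,*
$$V+L\ \ge\ \Big(1-\frac2\kappa\Big)\sum_{t=b+1}^{b+n}I(s_t;\theta\mid h_t).$$

The proof (Appendix A.3) repeats each action a random number of times, drawn from a shift of the ideal soliton distribution of Luby (2002). Under this distribution, the corroborated information telescopes over depths. A repetition can also pre-empt information that later steps would have supplied. The proof shows that $r^{\rm sum}$ pays for this information as well, which preserves the leading constant. Appendix A.4 deduces Theorem 2.

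**Summary.** Among tame rewards in $\mathcal F$, the optimal prices are $(\frac12+o(1))\log^2T$ and $(1+o(1))\log T$, and $r^{\rm sum}$ attains both. Lemma 3 with $b=0$ also bounds the loss in time. Up to the allowance and a factor $1-o(1)$, a $1$-optimal policy for $r^{\rm sum}$ learns as much in $T$ steps as any policy learns in $(1-o(1))T/\log T$ steps.

### 4.4 Other Rewards and Gaussian Environments

**Proposition 4 (Description length and hybrids).** *For every $\alpha\in(0,1]$, both prices of $\alpha r^{\rm dl}+(1-\alpha)r^{\rm sum}$ equal $T$. The same holds for $r^{\rm sur}$.*

The proof (Appendix A.5) uses noisy TVs that have a tiny probability of being frozen. A copied frame is far more likely under that hypothesis than under noise, so $r^{\rm dl}$ is large although BIG is nearly zero.

**Proposition 5 (Gaussian processes).** *Suppose $\theta=(\theta_a)_a$ is a Gaussian vector, and action $a$ returns $\theta_a$ plus independent Gaussian noise of known variance $\sigma_a^2>0$. Then every policy that is $1$-optimal for $r^{\rm sum}$ has $\ell(\pi)\le48$.*

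Here the signal-to-noise ratio tells the policy how often to repeat an action (Appendix A.6). We have not optimized the constant.

## 5 Discussion and Future Work

Within the tame part of $\mathcal F$, the worst-case exploration guarantee of $r^{\rm sum}$ can be improved only in lower-order terms. Larger improvements require more access to the learner or more structure in the environment.

**Leaving $\mathcal F$.** Imagined data removes the loss. In the spirit of predictive information gain (Bickford Smith et al., 2023), sample $T-1$ further outcomes $y$ of $a_t$ from $\rho(\cdot\mid s_{\le t})$. Then pay $\log\rho(y\mid s_{\le t})-\log\rho(y\mid s_{<t})$. By (4) below, the mean is BIG minus the information in a $T$-th repetition, which is at most $L/T$. Hence $G-L\le J\le G$, and the price is at most $1$. The barrier comes from letting the policy select the evidence.

**Scope of the lower bound.** The hard environment depends on $T$, so it is consistent with the asymptotic results of Elmoznino et al. Its observations contain polynomially many field elements, and the optimal price for small alphabets remains open. Without the small action costs, Theorem 1 concerns policies arbitrarily close to optimal, rather than exact maximizers. It also does not cover rewards that read raw observations or actions.

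**Approximate learners.** All our results assume an exact $\rho$. How Theorem 2 degrades under prediction error is a natural next question.

## Appendix A: Proofs for Theoretical Results

### A.1 Proof of Theorem 1

**Step 1: The environment.** Fix $T\ge3$ and a prime $q\ge2T$. Set $W=T^3$. For each *level* $u=1,\dots,T$, define
$$v_u=T-u+1,\qquad N_u=\Big\lfloor\frac{v_u}{\log T}\Big\rfloor,\qquad w_{u,d}=\Big\lfloor\frac{W}{v_ud}\Big\rfloor\quad(1\le d\le N_u).$$
There are $T$ arms for each level $u$ and each *type* $m\in\{0,\dots,N_u\}$. The parameter $\theta$ consists of the following independent uniform elements of $\mathbb F_q$:

- passwords $\tau_1,\dots,\tau_T$;
- for each arm of level $u$ and type $m$, and each $1\le d\le m$, the coefficients of $w_{u,d}$ polynomials of degree below $d$.

Set $\tau_0=0$. An action names an arm, say of level $u$ and type $m$, and a guess in $\mathbb F_q$. If the guess differs from $\tau_{u-1}$, the action *fails* and returns $\bot$. Otherwise the arm *opens*. It returns $\tau_u$, a fresh uniform point $x\in\mathbb F_q$, and $w_{u,d}$ field elements for each layer $d\le N_u$. For $d\le m$, these are the values of the layer's polynomials at $x$. For $d>m$, they are fresh uniform noise.

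Such an arm holds $\sum_{d\le m}d\,w_{u,d}\le mW/v_u\le W/\log T$ coordinates of $\theta$. An action depends only on these and on at most two passwords, so
$$L\le(2+W/\log T)\log q.\tag{1}$$

**Step 2: Much can be learned.** Consider the first opening of an arm of level $u$ and type $N_u$. Given the past and $x$, its polynomial values are independent and uniform, and they are determined by $(\theta,x)$. The gain is therefore at least
$$\sum_dw_{u,d}\log q\ \ge\ (WH_{N_u}/v_u-T)\log q.$$
Also $H_{N_u}\ge\log(N_u+1)\ge\log v_u-\log\log T$.

An adaptive policy can open one such arm at each level in turn. A fixed design can open $T$ of them at level 1. Since $\sum_{v\le T}(\log v)/v=\frac12\log^2T+O(1)$,
$$\frac{\mathrm{OPT}}{W\log q}\ge\tfrac12\log^2T-O(\log T\log\log T),\qquad\frac{\mathrm{OPT}^{\rm fix}}{W\log q}\ge\log T-\log\log T-1.\tag{2}$$

**Step 3: The likelihood table.** Call a trajectory *regular* if its points $x$ are distinct and every opening at a level $u\ge2$ is preceded by an opening at level $u-1$. Until the second condition is first violated, each unrevealed password is uniform on at least $q-T$ values. Under any policy, the probability of irregularity is thus at most $T^2/(2q)+2T/q$.

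On a regular trajectory, independence of the coordinates of $\theta$ makes $\rho(s_A)$ a product of two kinds of factors.

- Password $\tau_u$, for $u\ge1$, contributes $1/q$ if $A$ contains an opening at level $u$ or $u+1$. Otherwise it contributes $1-e/q$, where $e$ counts the distinct guesses made at level $u+1$ within $A$.
- An arm of level $u$ and type $m$ that is opened $j$ times within $A$ contributes
$$q^{-j}\prod_{d\le m}q^{-w_{u,d}\min(j,d)}\prod_{m<d\le N_u}q^{-w_{u,d}\,j}.$$

The second formula holds because evaluation at $j$ distinct points is a linear map of rank $\min(j,d)$ on polynomials of degree below $d$.

Suppose an arm is opened $n\ge1$ times in total. Then $\min(j,d)=j$ for all $d\ge n$. Replacing its type by $\min(m,n-1)$ therefore leaves its factor unchanged for every $A$.

**Step 4: Lean trajectories carry little information.** Call a regular trajectory *lean* if the type of each opened arm is less than its number of openings. Let $U$ be the highest level opened on a lean trajectory that opens some arm. At least $U$ distinct arms were opened, so their types sum to at most $T-U$. Each of them has $v_u\ge T-U+1$. Together they hold at most $W$ coordinates of $\theta$. On an arbitrary trajectory, the opened arms hold at most $TW$.

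For a given trajectory, $\prod_tp(s_t\mid a_t,\theta)$ depends only on the passwords and the opened arms. If these comprise $K$ coordinates, then $\rho(s_{1:T})\ge q^{-K}\prod_tp(s_t\mid a_t,\theta)$. Hence every policy satisfies
$$G(\pi)=\mathbb E\log\frac{\prod_tp(s_t\mid a_t,\theta)}{\rho(s_{1:T})}\le\big(T+W+TW\Pr[\text{not lean}]\big)\log q.\tag{3}$$

**Step 5: Every policy has a lean imitator.** Given $\pi$, define $\pi'$ as follows. It first simulates a whole episode of $\pi$, using a privately sampled parameter. If the simulation is irregular, $\pi'$ plays a fixed type-0 action throughout.

Otherwise, to each simulated arm of type $m$ that was opened $n\ge1$ times, it assigns an arm of the same level and of type $\min(m,n-1)$. Distinct arms receive distinct replacements, which is possible because there are $T$ of each level and type. It then replays the episode:

- Where the simulation opened an arm, $\pi'$ opens its replacement with the true password. By regularity and induction, it already knows this password.
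- Where the simulation failed, $\pi'$ submits the same guess to a type-0 arm of the same level.

Each intended failure succeeds with probability at most $1/q$. Two real points $x$ coincide with probability at most $T^2/(2q)$. If the simulation is regular and neither event occurs, the real trajectory is lean, and by Step 3 its table equals the simulated table. The total exceptional probability is at most
$$(T^2+3T)/q\le\delta:=2T^2/q.$$

**Conclusion.** Fix $T$ and the reward, and let $q\to\infty$. All realized table entries lie in $[q^{-C_T},1]$, with $C_T$ independent of $q$. A tame return is therefore bounded in absolute value by some $B_q$ polynomial in $\log q$. Uniformly in $\pi$,
$$|J(\pi)-J(\pi')|\le2\delta B_q\to0.$$
Take $\pi$ optimal; a maximizer exists because the environment is finite. For any $\eta>0$ and all large $q$, the policy $\pi'$ is $\eta$-optimal. By (1) and (3),
$$G(\pi')+L+1\le(W+W/\log T+T+4)\log q=\big(1+O(1/\log T)\big)W\log q.$$
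Together with (2), this proves both price bounds.

For the last assertion, charge $\eta m/T$ for each action on an arm of type $m$. Let $\pi$ maximize return minus cost. The imitator never pays more than the simulation. It saves at least $\eta/T$ whenever the simulation is regular but not lean. Optimality of $\pi$ gives
$$(\eta/T)\Pr\nolimits_\pi[\text{regular but not lean}]\le2\delta B_q.$$
So $\Pr_\pi[\text{not lean}]\to0$ uniformly over maximizers, and (3) gives the same bound for $\pi$ itself. ∎

### A.2 $r^{\rm sum}$ Under Closed-Loop Policies

If $Y$ and $Z$ are independent given $(\theta,C)$, expanding $I(Y;\theta,Z\mid C)$ in two ways gives
$$I(Y;Z\mid C)=I(Y;\theta\mid C)-I(Y;\theta\mid C,Z).\tag{4}$$
In particular, conditioning on such a $Z$ cannot increase the information in $Y$. By exchangeability, the information in $m$ repetitions of an action is then concave in $m$. We write $\Delta f(m)=f(m)-f(m-1)$.

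**Lemma 6.** *For a deterministic policy,*
$$0\le\mathbb E\,r^{\rm sum}_t\le I(s_t;\theta\mid h_t).$$
*Moreover, let $Y$ be a function of $s_{>t}$ whose law given $(\theta,h_t,s_t)$ does not depend on $s_t$. Then $\mathbb E\,r^{\rm sum}_t\ge I(s_t;Y\mid h_t)$.*

*Proof.* Fix $(h_t,s_t)$. Let $\mu$ and $\mu'$ be the posteriors before and after $s_t$. Let
$$Q(s_{>t}\mid\theta)=\prod_{t'>t}p(s_{t'}\mid a_{t'},\theta),$$
where the actions are those the policy takes when continuing from $(h_t,s_t)$. This is a probability kernel.

The two predictions in $r_t^{\rm sum}$ are the densities of $\mu'Q$ and $\mu Q$, and the future has law $\mu'Q$. Thus
$$\mathbb E[r_t^{\rm sum}\mid h_t,s_t]=D_{\rm KL}(\mu'Q\,\|\,\mu Q).$$
By data processing, this lies between $0$ and $D_{\rm KL}(\mu'\|\mu)$, whose mean is $I(s_t;\theta\mid h_t)$.

Passing to $Y$ can only decrease the divergence. Under the hypothesis on $Y$, its two laws are its conditional laws given $(h_t,s_t)$ and given $h_t$. Their mean divergence is $I(s_t;Y\mid h_t)$. ∎

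Averaging over the seed gives $0\le J^{\rm sum}(\pi)\le G(\pi)$ for all policies.

### A.3 Proof of Lemma 3

Let $\pi$ be the given policy. Write $z_j$ for its observation at step $b+j$. All information quantities below are also conditioned on its first $b$ observations. Put $i_j=I(\theta;z_j\mid z_{<j})$, so that the sum in the lemma is $\sum_{j=1}^n i_j$.

**Step 1: The replicating policy.** Draw independent $X_1,\dots,X_n$ with
$$\Pr[X=1]=\frac1n,\qquad\Pr[X=m]=\frac1{m(m-1)}\quad(2\le m\le n).$$
Then $\mathbb EX=H_n$ and $\mathbb EX^2\le2n$. Call index $j$ *active* if $X_1+\dots+X_{j-1}\le n(H_n+\kappa)$. By Chebyshev's inequality applied to $X_1+\dots+X_n$, each index is inactive with probability at most $2/\kappa^2$.

Set $m_j=X_j+\kappa$ for active $j$, and $m_j=0$ otherwise. The new policy runs $\pi$ for $b+n$ steps, with one change. After observing $z_j$, it repeats that action $m_j$ more times and withholds the outcomes $R_j$ from $\pi$. We call $(z_j,R_j)$ block $j$.

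The active $X_j$ sum to at most $n(H_n+\kappa)+n$. The run therefore uses at most $b+n(H_n+2\kappa+2)\le T$ steps. Any remaining steps use a fixed action. By Lemma 6, steps outside active blocks have nonnegative expected reward.

**Step 2: Credits that sum to the information.** Fix all the $X_j$, which makes the policy deterministic. Define
$$c_j=I(\theta;z_j\mid z_{<j},R_{<j})+I(R_j;z_{j+1:n}\mid z_{\le j},R_{<j})\ \ge0.$$
The second term equals $\sum_{l>j}I(R_j;z_l\mid z_{<l},R_{<j})$. Summing over $j$ and regrouping by $l$ gives
$$\sum_jc_j=\sum_l\Big[I(\theta;z_l\mid z_{<l},R_{<l})+I(R_{<l};z_l\mid z_{<l})\Big]=\sum_li_l.\tag{5}$$
Indeed, the bracket is $I(\theta,R_{<l};z_l\mid z_{<l})$. This equals $i_l$ because $z_l$ is independent of $R_{<l}$ given $(\theta,z_{<l})$. The same identity shows that $c_j\le i_j$ when $j$ is inactive, since $R_j$ is then empty.

**Step 3: The reward of an active block.** Fix an active $j$. Write $P=(z_{<j},R_{<j})$ and $Z=z_{j+1:n}$. Let $y_1=z_j$, and let $y_2,y_3,\dots$ be further independent outcomes of the same action, so that $R_j=y_{2:m_j+1}$. Define
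$$f(m)=I(\theta;y_{1:m}\mid P),\qquad g(m)=I(\theta;y_{2:m+1}\mid P,y_1,Z).$$
Both functions are concave and vanish at $0$, and $g(n)\le L$. Since $\pi$ never sees the repetitions, both functions depend on the seed only through $X_{<j}$.

Put $m=m_j$. By (4) and the chain rule,
$$c_j=f(m+1)-g(m).$$

Apply Lemma 6 to the observation $y_1$, with $Y=y_{2:m+1}$. By (4), its expected reward is at least $f(1)-\Delta f(m+1)$.

For $2\le i\le m+1$, apply Lemma 6 to $y_i$, with $Y=(y_{i+1:m+1},Z)$. This is allowed because no action depends on $y_i$. By (4) and exchangeability of $y_2,\dots,y_{m+1}$, its expected reward is at least $\Delta f(i)-\Delta g(m)$.

Summing, the block earns at least $f(m)-m\Delta g(m)$. Concavity gives
$$f(m)\ge\frac m{m+1}f(m+1)=\frac m{m+1}\big(c_j+g(m)\big),\qquad\frac{g(m)}{m+1}\le g(1).$$
Set $D(m)=g(m)-m\Delta g(m)$. Since $m\ge\kappa$, the block earns at least
$$(1-1/\kappa)\,c_j+D(m_j)-g(1).\tag{6}$$

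**Step 4: Averaging over the number of repetitions.** We have $D(1)=0$. The function $D$ is nondecreasing, because
$$D(m+1)-D(m)=m\big(\Delta g(m)-\Delta g(m+1)\big)\ge0.$$
For $m\ge2$,
$$\frac{D(m)}{m(m-1)}=\frac{g(m-1)}{m-1}-\frac{g(m)}m.$$
Given $X_{<j}$, both $g$ and the activity of $j$ are fixed. The expectation over $X_j$ telescopes:
$$\mathbb E\,D(X_j+\kappa)\ge\mathbb E\,D(X_j)=g(1)-\frac{g(n)}n\ge g(1)-\frac Ln.$$

**Conclusion.** Sum (6) over active blocks. Then use (5) and the bound $c_j\le i_j$ for inactive blocks:
$$V\ge\Big(1-\frac1\kappa\Big)\mathbb E\sum_{j\text{ active}}c_j-L\ \ge\ \Big(1-\frac1\kappa\Big)\Big(1-\frac2{\kappa^2}\Big)\sum_ji_j-L.$$
The product of the two factors is at least $1-2/\kappa$. ∎

### A.4 Proof of Theorem 2

A $1$-optimal policy has $G(\pi)+L+1\ge V+L$ by Lemma 6. It therefore suffices to bound the two benchmarks by multiples of $V+L$. We may assume $T$ is large, since loss factors never exceed $T$. Set
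$$\kappa=3+\lceil\sqrt{\log T}\rceil,\qquad\lambda(v)=\log v+2\kappa+3.$$
Because $H_n\le1+\log n$, Lemma 3 applies whenever $v=T-b$ and $1\le n\le v/\lambda(v)$.

**Step 1: Adaptive policies.** Take any deterministic policy; these suffice for $\mathrm{OPT}$. Divide its steps into consecutive windows. While the number $v$ of remaining steps is at least $\kappa\lambda(T)$, give the next window length $n=\lfloor v/\lambda(v)\rfloor$. By Lemma 3, each window gains at most $(V+L)/(1-2/\kappa)$.

To count the windows, use the potential $\lambda(v)^2/2$. Its derivative $\lambda(v)/v$ is decreasing on $[1,\infty)$, so each window lowers the potential by at least
$$n\lambda(v)/v\ge1-\lambda(v)/v\ge1-1/\kappa.$$
Fewer than $\kappa\lambda(T)$ steps remain after the last window, and each gains at most $L$. Hence
$$\mathrm{OPT}\le\left[\frac{\lambda(T)^2}{2(1-1/\kappa)(1-2/\kappa)}+\kappa\lambda(T)\right](V+L).$$
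The bracket is $\frac12\log^2T+O(\log^{3/2}T)$.

**Step 2: Fixed designs.** Reorder an optimal fixed design greedily, always placing next the remaining action of largest expected gain. This preserves its total information, and by (4) its stepwise gains are nonincreasing. Its first $n=\lfloor T/\lambda(T)\rfloor$ steps therefore gain at least $(n/T)\mathrm{OPT}^{\rm fix}$. Lemma 3 with $b=0$ gives
$$\mathrm{OPT}^{\rm fix}\le\frac{T}{n(1-2/\kappa)}(V+L)=\big(\log T+O(\log^{1/2}T)\big)(V+L).\qquad∎$$

### A.5 Proof of Proposition 4

Prices never exceed $T$, so we need only lower bounds. Fix $K\ge2$ and $\eta>0$. The environment has $T$ dice and $T$ TVs, all independent, and each action inspects one of them. A die always shows its hidden value, which is uniform on $K$ symbols. A TV has $k$ possible frames. With probability $\varepsilon=k^{-1/2}$ it is frozen on a uniformly chosen frame, and otherwise it shows fresh uniform frames. We let $k\to\infty$.

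After a first look at a TV, the probability that it is frozen is still $\varepsilon$. That look earns
$$r^{\rm dl}=\beta:=\log(\varepsilon k+1-\varepsilon)\to\infty.$$
Its BIG is at most the entropy of the TV's hidden state, which tends to $0$.

At any other step, the outcome law is one of at most $K$ candidates $p_i$, given the history. Its BIG is at most $\log K$, and Jensen's inequality gives
$$\mathbb E[r^{\rm dl}_t\mid h_t]\le\log\sum_s\max_ip_i(s)\le\log K.$$
For large $k$ we also have $L\le\log K$ and, by Lemma 6, $0\le J^{\rm sum}\le T\log K$.

Let $\nu$ be the expected number of steps that are not first looks at TVs. The hybrid return is at most $\alpha\beta(T-\nu)+T\log K$. Looking at every TV once earns at least $\alpha\beta T$. Every $\eta$-optimal policy thus has
$$\nu\le\frac{T\log K+\eta}{\alpha\beta}\to0,$$
and so $G\to0$. Reading all the dice gains $T\log K$. Both prices are therefore at least $T\log K/(\log K+1)$, which tends to $T$ as $K\to\infty$.

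For $r^{\rm sur}$, take $\varepsilon=0$. Each look at a TV earns $\log k$ and teaches nothing, while each look at a die earns at most $\log K$. The expected number of looks at dice tends to $0$ for $\eta$-optimal policies, and the same conclusion follows. ∎

### A.6 Proof of Proposition 5

We adapt the usual greedy argument for submodular information (see Krause and Guestrin, 2005). The posterior signal-to-noise ratio $u=\mathrm{Var}(\theta_a\mid\text{past})/\sigma_a^2$ depends only on past actions, and it never increases. Taking action $a$ for $m$ steps gains $f(m)=\frac12\log(1+mu)$.

Build a fixed design in blocks. For each block, choose an action of largest $u$ and take it $m=\max(2,\lceil60/u\rceil)$ times, truncating the last block at time $T$. If every $u$ is zero, finish arbitrarily. Let $G_0$ be the gain of this design.

**Step 1: The design earns much of its gain.** By Lemma 6 and (4), taking $Y$ to be the rest of the block, a complete block earns at least $f(m)-m\Delta f(m)$. Here
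$$m\Delta f(m)\le\frac m2\log\frac m{m-1}\le1,\qquad f(m)\ge\tfrac12\log61>2.$$
So the block earns at least $f(m)/2$. The truncated block gains at most $L$, which gives $G_0\le2V+L$.

**Step 2: Its gain is nearly optimal.** If $m=2$, then $f(m)/m\ge f(1)/2$. Otherwise $u<30$ and $m<90/u$, so $f(m)/m>u/45\ge f(1)/23$. By concavity, the bound $f(1)/23$ on the gain per step survives truncation.

Let $\gamma$ be the largest one-step gain available after the design. Every block has $f(1)\ge\gamma$, so $G_0\ge T\gamma/23$. Any policy run after the design gains at most $T\gamma$ more, and the combined data are at least as informative as that policy's data alone. Therefore
$$\mathrm{OPT}\le G_0+T\gamma\le24G_0\le48(V+L).$$
A $1$-optimal policy has $G(\pi)+L+1\ge V+L$, which completes the proof. ∎
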